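# Online Prediction with Any Attractive Prior in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online prediction of a binary labeling $\mu$ of $n$ items under a prior $p$. The loss bound of HEDGE is governed by $\ln(1/p(\mu))$, but running HEDGE requires posterior marginals. Sum-product supplies these on a tree. For ferromagnetic Ising models on general graphs, even approximating them is #BIS-hard. We show that marginals can be dispensed with for every positive attractive (log-supermodular) prior. No restriction is placed on the graph or on the order of the interactions, and the energy may be given by a value oracle. Our randomized algorithm takes polynomial time per trial and has a HEDGE-type bound in which $\ln(1/p(\mu))$ is replaced by $O(\log\log n)\,(1+\ln(1/p(\mu)))$. There are three steps: we i) define a potential, sampled by submodular minimization on a random scenario tree, and bound it by the log-partition function; ii) prove that its smoothness is bounded by an absolute constant; and iii) deduce bounds for two-action multi-task allocation and for online submodular minimization.

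## 1 Introduction

A graphical model is a natural way to say which of many tasks are related. Herbster, Pasteris and Vitale [1] used one as a prior $p$ over all assignments $\mu$ of actions to tasks. Their algorithm TREE-HEDGE simulates HEDGE [2] over these assignments. Its cumulative loss $L$ therefore satisfies

$$L\le \frac{\eta}{1-e^{-\eta}}\Big(L(\mu)+\frac1\eta\ln\frac1{p(\mu)}\Big)\quad\text{for every }\mu, \tag{1}$$

where $L(\mu)$ is the loss of $\mu$. The bound holds for any prior. A tree is needed only to make the marginals computable.

We ask whether such a bound really requires tractable inference. For two actions and any positive log-supermodular prior, we give a polynomial-time algorithm that with high probability achieves

$$L\le \frac{1}{1-10\eta}\Big(L(\mu)+\frac{O(\log\log n)}{\eta}\Big(1+\ln\frac1{p(\mu)}\Big)\Big)\quad\text{for every }\mu, \tag{2}$$

where $0<\eta\le 1/20$. Tasks and losses may be chosen by an adaptive adversary. The degree of the polynomial is large, and we make no claim of practicality. We do not know whether the factor $\log\log n$ can be removed in this generality.

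Section 2 defines scenario trees and their noise. Section 3 defines the potential and bounds its range, and Section 4 bounds its smoothness. Section 5 gives the algorithm and its guarantees. The proofs are in the appendices.

**Previous work.** Approximate inference in ferromagnetic Ising models with fields of both signs is #BIS-hard [3]. Such fields arise as soon as both labels have been observed. Liu and Yin [4] recently approximated #BIS in time $\exp(\tilde O(n^{1/3}))$, using a concave objective over sequential sampling rules. Online graph labeling methods [5, 6, 7] avoid inference, but they are specific to undirected cuts. Online submodular minimization [8] has regret $O(\sqrt{n\ell})$ over $\ell$ trials, with no gain from a prior. For general classes, an optimization oracle does not yield efficient learning with HEDGE's guarantee [9, 10]. We are not aware of an earlier polynomial-time method that comes within even a logarithmic factor of (1) for every attractive prior.

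We borrow several ideas. The algorithm follows a perturbed leader [11] and is analyzed through a smoothed potential [12]. Hazan and Jaakkola [13] wrote the log-partition function as $n$ alternations of expectation and maximization. One-stage bounds for log-supermodular models were studied in [14, 15]. Sampled scenario trees are standard in stochastic programming [16]. Our range bound adapts the double sampling argument for $\varepsilon$-nets [17]. Our smoothness bound is inspired by the $O(\sqrt N)$ bound on the total influence of a monotone function of $N$ bits [18].

## 2 Scenario trees

In this section we introduce **plans** on a scenario tree and the **noise** used to perturb them.

**Preliminaries.** Let $V$ be a set of $n\ge16$ items. A labeling is a vector $\mu\in\{0,1\}^V$. We write $\mu_S$ for its restriction to $S$ and $|\mu_S|$ for the number of ones there. A function $f:\{0,1\}^V\to\mathbb R$ is **submodular** if $f(\mu\vee\nu)+f(\mu\wedge\nu)\le f(\mu)+f(\nu)$, and then $-f$ is supermodular. A prior is **attractive** if

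$$p(\mu)=e^{-f(\mu)}/Z$$

with $f$ submodular. The **code length** of $\mu$ is $\iota(\mu):=\ln(1/p(\mu))=f(\mu)+\ln Z$.

Examples are ferromagnetic Ising models with arbitrary fields, and energies $\sum_e\phi_e(|\mu_e|)$ with each $\phi_e$ concave and hyperedges $e$ of any size. Every positive two-label model on a tree becomes attractive after exchanging the labels at some vertices.

The algorithm may evaluate $f$ but is not given $Z$. Time counts evaluations of $f$, arithmetic operations and random draws. Submodular functions can be minimized in strongly polynomial time [19]. A **logistic** variable has distribution function $\Lambda(t)=1/(1+e^{-t})$ and density $\rho=\Lambda(1-\Lambda)$.

Throughout we fix

$$H=\lceil\log_2 n\rceil,\quad J=\lceil\log_2(H+1)\rceil,\quad K=2^{16},\quad A=50J,\quad \beta=144A .$$

Thus $A$ and $\beta$ are $O(\log\log n)$.

### 2.1 Plans

Put $S_H=V$. For $r=H,\dots,0$, obtain $S_{r-1}$ by keeping each item of $S_r$ independently with probability $1/2$. The **blocks** are $B_0=S_0$ and $B_r=S_r\setminus S_{r-1}$ for $1\le r\le H$. The set $S_{-1}$ is used only in the analysis.

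The **scenario tree** is the complete $K$-ary tree of depth $H$. It has $K^H\le(2n)^{16}$ leaves. We write $|u|$ for the depth of a node $u$, and regard each node as lying below itself.

**Definition 1.** *A **plan** $X$ assigns to each node $u$ a vector $X_u\in\{0,1\}^{B_{|u|}}$. The labeling $\mu^\lambda$ of a leaf $\lambda$ is the concatenation of the vectors on the path from the root to $\lambda$.*

Two leaves below a common node of depth $r$ therefore agree on the random sample $S_r$.

### 2.2 Noise

For each level $0\le r\le H$ and each node $b$ with $r-J\le|b|\le r$, take a real **seed** $\xi_{b,r}$. The noise at a node $u$ of depth $r$ is

$$\gamma_u:=\sum_{b:\ u\text{ below }b,\ |b|\ge r-J}8^{|b|-r}\,\xi_{b,r}.$$

For $|a|\le r$, let $m_{a,r}$ be the average of $\gamma_u$ over the depth-$r$ nodes below $a$. The pair $(a,r)$ is **balanced** if

$$|m_{a,r}|\le A\,4^{|a|-r}.$$

For each $r$ and each node $g$ of depth $\max(r-J,0)$, the seeds $\xi_{b,r}$ with $b$ below $g$ form a **group**. The groups partition the seeds. A group is **good** if $(a,r)$ is balanced for every $a$ below $g$ with $|a|\le r$. This depends only on the seeds of the group.

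**Definition 2.** *Under the **noise law**, the groups are independent of each other and of the blocks. Each group consists of independent logistic seeds conditioned on being good.*

The noise law is invariant under negation, and $|\gamma_u|\le A$ always holds. By the next lemma it can be sampled by rejection.

**Lemma 3.** *Before conditioning, a group fails to be good with probability at most $\delta:=1/(4(H+1))$. Under the noise law, all pairs $(a,r)$ are balanced with probability at least $1-1/n$.*

## 3 Computing a potential of small range

The data seen so far will be summarized by a vector $\theta\in\mathbb R^V$.

**Definition 4.** *The **score** of a plan and the **potential** are*

$$\Gamma_\theta(X):=\sum_uK^{-|u|}\gamma_u|X_u|+K^{-H}\sum_{\lambda}\big(\theta\cdot\mu^\lambda-\beta f(\mu^\lambda)\big),\qquad \Phi(\theta):=\mathbb E\max_X\Gamma_\theta(X).$$

*The expectation is over the blocks and the noise.*

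The following lemma is an instance of Topkis's monotonicity theorem [20].

**Lemma 5.** *The score has a coordinatewise greatest maximizer, called the **best plan**. It is computable in time polynomial in $n$, and it is nondecreasing in each $\gamma_u$ and each $\theta_v$.*

To see the purpose of the tree, consider a prior concentrated on the two constant labelings. Their code length is about $\ln 2$, yet independent noise on every item raises the optimum by order $\sqrt n$. In a plan, two branches can collect different noise only by separating, and they must still agree on a random sample. We show that the prior charges for every such separation.

**Theorem 6.** *We have $\Phi(0)\le\beta\ln Z+3A$. For all $\theta$ and $\mu$ we have $\Phi(\theta)\ge\theta\cdot\mu-\beta f(\mu)$.*

## 4 Online surrogate marginalization

The **surrogate marginals** are

$$z(\theta):=\mathbb E\Big[K^{-H}\sum_\lambda\mu^\lambda\Big]\in[0,1]^V,$$

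where the labelings are those of the best plan. They need not be close to the true marginals. They do share the one property of true marginals that our analysis uses.

**Theorem 7.** *For each $v\in V$, the function $z_v(\theta)$ is $8$-Lipschitz in $\theta_v$. Consequently, for all $\theta,g\in\mathbb R^V$,*

$$\Phi(\theta+g)\le\Phi(\theta)+g\cdot z(\theta)+4\|g\|_1^2 .$$

The label of $v$ can be affected by decisions at all $H+1$ levels, so adding one bound per level would give order $\log n$. Instead we charge each level to an increment of a single bounded martingale. The difficulty is that the best plan sees the noise of the whole tree, so noise at a deep node can change decisions at its ancestors. The shared seeds control this effect. By monotonicity, the total influence of many individual seeds is bounded through the influence of one shared seed.

## 5 Multi-task learning in the allocation model with SCENARIO-HEDGE

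We use the protocol of [1] with two actions. On trial $t$ the learner receives a task $v^t\in V$ and outputs a distribution $\hat p^t$ on $\{0,1\}$. It then receives $y^t\in[0,1]^2$ and incurs the loss $y^t\cdot\hat p^t$.

> **Parameters:** $f$, $\ \eta\in(0,1/20]$, $\ \varepsilon\in(0,1)$. Set $\theta^1=0$.
>
> **For** $t=1,2,\dots$
> 1. Draw $\lceil \ln(4nt^2/\varepsilon)/(2\eta^2)\rceil$ fresh copies of the blocks and the noise. Find the best plan for $\theta^t$ in each. Let $\hat z^t$ be the average of all their leaf labelings.
> 2. Receive $v^t$. Let $\hat p^t(1)$ be $(\hat z^t_{v^t}-5\eta)/(1-10\eta)$ clipped to $[0,1]$.
> 3. Receive $y^t$. If $y^t\cdot\hat p^t>\min_a y^t(a)$, set $g^t=(y^t(1)-y^t(0))\,e_{v^t}$. Otherwise set $g^t=0$.
> 4. Set $\theta^{t+1}=\theta^t-\eta g^t$.

*Figure 1: SCENARIO-HEDGE. Here $e_v$ is the unit vector at $v$.*

Define

$$C(\mu):=\beta\,\iota(\mu)+3A=O(\log\log n)\Big(1+\ln\frac1{p(\mu)}\Big).$$

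**Theorem 8.** *Let $p$ be any attractive prior on $\{0,1\}^V$. Trial $t$ of SCENARIO-HEDGE takes expected time polynomial in $n$, $1/\eta$ and $\ln(t/\varepsilon)$. Against any adaptive adversary, with probability at least $1-\varepsilon$, for all $\ell$ and all $\mu$,*

$$\sum_{t=1}^\ell y^t\cdot\hat p^t\le\frac1{1-10\eta}\Big(\sum_{t=1}^\ell y^t(\mu_{v^t})+\frac{C(\mu)}\eta\Big).$$

For noise-free classification this recovers the weighted Halving bound up to the same factor. It also gives a comparison with learners that have no prior and no time limit.

**Corollary 9.** *Run SCENARIO-HEDGE with $\eta=1/20$ and the 0-1 loss, and predict the likelier label under $\hat p^t$. Each of the following holds with probability at least $1-\varepsilon$.*

1. *The number of mistakes is at most $80\,C(\mu)$ for every $\mu$ consistent with the data.*
2. *Let $f\ge0$ be submodular and $D\ge0$. Suppose some deterministic learner makes at most $f(\mu)+D$ mistakes on every sequence consistent with $\mu$, for all $\mu$. Then, run with energy $2\ln(n+1)f$, the algorithm makes $O\big((f(\mu)+D+1)\log n\log\log n\big)$ mistakes for every consistent $\mu$.*

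The potential also handles losses that involve all items at once.

**Theorem 10.** *Let $p$ be attractive and $\eta,\varepsilon\in(0,1)$. On each trial the learner chooses a distribution $P^t$ over labelings, and then receives a value oracle for a submodular loss $c^t:\{0,1\}^V\to[0,1]$. With the time bound of Theorem 8, the learner can ensure with probability at least $1-\varepsilon$ that for all $\ell$ and $\mu$,*

$$\sum_{t=1}^\ell \mathbb E_{\nu\sim P^t}\,c^t(\nu)-\sum_{t=1}^\ell c^t(\mu)\le18\eta\ell+C(\mu)/\eta .$$

Given $\ell$ and $B$, tuning $\eta$ yields regret $O(\sqrt{\ell(1+B)\log\log n})$ against all labelings of code length at most $B$.

# Technical Appendices

## A Proof of Theorem 6

### A.1 Preliminaries

*Proof of Lemma 3.* Fix $(a,r)$ and put $j=r-|a|$. The average $m_{a,r}$ is a linear combination of level-$r$ seeds.

- For $i\le j$, at most $K^{j-i}$ seeds at depth $r-i$ occur, each with coefficient $8^{-i}K^{i-j}$.
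- For $i>j$, at most one seed at depth $r-i$ occurs, with coefficient $8^{-i}$.

The squared coefficients therefore sum to at most

$$64^{-j}\Big(\sum_{k\ge0}(64/K)^k+\tfrac1{63}\Big)\le2\cdot64^{-j}.$$

A logistic variable satisfies $\mathbb Ee^{s\xi}=\pi s/\sin(\pi s)\le e^{2s^2}$ for $|s|\le1/2$. Take $s=8^j/3$, so that $s$ times each coefficient is below $1/2$. Without conditioning we get $\mathbb Ee^{sm_{a,r}}\le e^{4/9}$. Markov's inequality and symmetry give

$$\Pr[(a,r)\text{ is not balanced}]\le5\exp(-A2^j/3). \tag{3}$$

A group involves at most $2K^J$ pairs. It fails with probability at most $10K^Je^{-A/3}\le10e^{-5J}\le2^{-J}/4\le\delta$.

Now let $Y$ be the contribution of one group to $m_{a,r}$, and let $M=\mathbb E\cosh(sY)$ without conditioning. Goodness is invariant under negation and has probability at least $1/2$. Hence

$$\mathbb E[e^{sY}\mid\text{good}]=1+\mathbb E[\cosh(sY)-1\mid\text{good}]\le1+2(M-1)\le M^2 .$$

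So $\mathbb Ee^{sm_{a,r}}\le e^{8/9}$ under the noise law, and (3) still holds. Only pairs with $j>J$ can now be unbalanced, and they have $2^j\ge H+1$. There are at most $2K^H(H+1)$ pairs. The total failure probability is at most $10(H+1)K^He^{-16(H+1)}\le2^{-H}\le1/n$. ∎

*Proof of Lemma 5.* Each map $X\mapsto\mu^\lambda$ is a coordinate projection. Hence $\Gamma_\theta$ is supermodular in at most $nK^H$ Boolean variables, and its maximizers are closed under $\vee$. A variable equals one in the greatest maximizer exactly when forcing it to one leaves the maximum unchanged. Polynomially many submodular minimizations therefore find the best plan.

Raising $\gamma_u$ or $\theta_v$ turns the score $\Gamma$ into a score $\Gamma'$ such that $\Gamma'-\Gamma$ is nondecreasing. If $X$ and $X'$ are the two best plans, then

$$\Gamma'(X\vee X')-\Gamma'(X')\ge\Gamma(X\vee X')-\Gamma(X')\ge\Gamma(X)-\Gamma(X\wedge X')\ge0 .$$

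So $X\vee X'$ maximizes $\Gamma'$, which gives $X\le X'$. ∎

Fix a plan. Let $u_0,\dots,u_H$ be a uniformly random root-to-leaf path, and let $\mu$ be the labeling of its leaf. For $1\le s\le H$, let $\mu^{(s)}$ be the labeling of a fresh uniform leaf below $u_{s-1}$. Then $\mu^{(s)}$ has the same law as $\mu$ and agrees with $\mu$ on $S_{s-1}$.

We write $\langle\cdot\rangle$ for averages over these paths, with the blocks and the noise held fixed. Let $d_r$ denote Hamming distance on $S_r$.

**Lemma 11.** *For each $0\le j<H$ there is a function $N_j$ of the sets $S_r$, with $\mathbb EN_j\le0$, such that every plan satisfies*

$$\sum_{s=1}^{H-j}\big\langle d_{s+j}(\mu,\mu^{(s)})\big\rangle\le2^{j+2}\big(3(j+2)\langle\iota(\mu)\rangle+N_j\big).$$

*Proof.* Split $\{1,\dots,H-j\}$ into its $j+2$ residue classes modulo $j+2$, and fix a class $I$. The index intervals $[s-2,s+j]$ with $s\in I$ meet only at their endpoints. Condition on the sets $S_r$ at these endpoints. Each item of $S_{s+j}\setminus S_{s-2}$ then lies in $S_{s-1}$ with probability

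$$\alpha=\frac{2^{-j-1}-2^{-j-2}}{1-2^{-j-2}}\ge2^{-j-2},$$

independently over items and over $s\in I$.

For a labeling $\omega$, draw $\nu$ and $\nu'$ independently from $p$ conditioned to agree with $\omega$ on $S_{s-2}$. Put

$$T_s(\omega):=\mathbb E_{\nu,\nu'}\Big[\mathbf 1\{\nu_{S_{s-1}}=\nu'_{S_{s-1}}\}\,(1-\alpha)^{-d_{s+j}(\nu,\nu')}\Big].$$

A fixed such pair agrees on $S_{s-1}$ with conditional probability $(1-\alpha)^{d_{s+j}(\nu,\nu')}$. So for fixed $\omega$, the variables $T_s(\omega)$ with $s\in I$ are conditionally independent and have mean one. Thus

$$M_I:=\sum_\omega p(\omega)\prod_{s\in I}T_s(\omega)$$

has mean one, and $\mathbb E\ln M_I\le0$. Keeping one term of this sum gives, for every $\omega$,

$$\sum_{s\in I}\ln T_s(\omega)\le\iota(\omega)+\ln M_I. \tag{4}$$

Let $\iota_s(\omega):=-\ln p(\omega_{S_{s+j}}\mid\omega_{S_{s-2}})$. By the chain rule, $\sum_{s\in I}\iota_s(\omega)\le\iota(\omega)$.

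Suppose $\omega$ and $\omega'$ agree on $S_{s-1}$. In $T_s(\omega)$, keep only the event that $\nu=\omega$ and $\nu'=\omega'$ on $S_{s+j}$. Since $-\ln(1-\alpha)\ge2^{-j-2}$, this gives

$$2^{-j-2}d_{s+j}(\omega,\omega')\le\ln T_s(\omega)+\iota_s(\omega)+\iota_s(\omega').$$

Apply this to $(\mu,\mu^{(s)})$, average, and sum over $s\in I$. The two labelings have the same law, so by (4) the right side is at most $3\langle\iota(\mu)\rangle+\ln M_I$. Finally, sum over the classes and take $N_j=\sum_I\ln M_I$. ∎

### A.2 Conclusion

*Proof of Theorem 6.* For the lower bound, use the plan all of whose leaves carry $\mu$. Its noise term has mean zero.

For the upper bound, the definition of the score gives

$$\Gamma_0(X)-\beta\ln Z=\sum_{r=0}^H\big\langle\gamma_{u_r}|\mu_{B_r}|\big\rangle-\beta\langle\iota(\mu)\rangle. \tag{5}$$

First suppose that all pairs are balanced. Write

$$\gamma_{u_r}=m_{u_0,r}+\sum_{s=1}^r\Delta_{s,r},\qquad\Delta_{s,r}:=m_{u_s,r}-m_{u_{s-1},r}.$$

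Then $|\Delta_{s,r}|\le2A4^{s-r}$. Given $u_{s-1}$, the increment $\Delta_{s,r}$ has mean zero and is independent of $\mu^{(s)}$. Hence

$$\big\langle\Delta_{s,r}|\mu_{B_r}|\big\rangle=\big\langle\Delta_{s,r}(|\mu_{B_r}|-|\mu^{(s)}_{B_r}|)\big\rangle\le2A4^{s-r}\big\langle d_r(\mu,\mu^{(s)})\big\rangle .$$

Collect terms by $j=r-s$ and apply Lemma 11. As $\sum_{j\ge0}(j+2)2^{-j}=6$, the noise term in (5) is at most

$$A\sum_r4^{-r}|S_r|+144A\langle\iota(\mu)\rangle+8A\sum_j2^{-j}N_j .$$

The middle term cancels in (5), and the other two do not depend on the plan. The blocks are independent of the noise, and $\mathbb E|S_r|\le2^r$. So, given balanced noise, the maximum of (5) has expectation at most $2A$.

For unbalanced noise, (5) is at most $An$, because $|\gamma_u|\le A$ and $\iota\ge0$. By Lemma 3 this case adds at most $A$. ∎

## B Proof of Theorem 7

### B.1 Preliminaries

**Lemma 12.** *Let $\xi$ be logistic and $F$ bounded and nondecreasing.*

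1. *If $F$ is a step function with jumps $\Delta_e$ at points $t_e$, then $\operatorname{Var}F(\xi)\ge\sum_e\rho(t_e)\Delta_e^2$.*
2. *For any constant $c$, put $G=(F-c)|F-c|$. Then $\operatorname{Var}F(\xi)\le2\,\mathbb E[G(\xi)\tanh(\xi/2)]$.*

*Proof.* The indicators $\mathbf 1\{\xi\ge t_e\}$ have variances $\rho(t_e)$ and nonnegative covariances. This gives part 1.

For part 2, let $\xi'$ be an independent copy of $\xi$. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ gives

$$\operatorname{Var}F(\xi)=\tfrac12\mathbb E(F(\xi)-F(\xi'))^2\le\mathbb E|G(\xi)-G(\xi')|.$$

Since $G$ is nondecreasing, the last expression equals $2\mathbb E[G(\xi)\operatorname{sign}(\xi-\xi')]$. Averaging over $\xi'$ turns the sign into $2\Lambda(\xi)-1=\tanh(\xi/2)$. ∎

Fix $v$ and all coordinates of $\theta$ other than $h:=\theta_v$. For a node $u$, let $q_u\in[0,1]$ be the average of $\mu^\lambda_v$ over the leaves below $u$ in the best plan. By Lemma 5, $q_u$ is nondecreasing in $h$ and in every seed. Fix a root-to-leaf path $u_0,\dots,u_H$, so that $z_v=\mathbb Eq_{u_0}$.

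The noise law is invariant under automorphisms of the tree, and the best plan transforms with them. We refer to this as symmetry.

Let $\mathbb E_r$ denote expectation when the group containing $\xi_{u_r,r}$ is left *unconditioned* and everything else is unchanged. By Lemma 3,

$$\mathbb EY\le2\,\mathbb E_rY\ \text{ if }Y\ge0,\qquad\mathbb E_rY\le\mathbb EY+\delta\ \text{ if }0\le Y\le1. \tag{6}$$

Put $J_r=\min(r,J)$. For $0\le j\le J_r$, let $\Xi_j$ be the set of seeds $\xi_{b,r}$ with $b$ below $u_{r-j}$. Under $\mathbb E_r$ these are independent logistic variables, independent of everything else. Write $\operatorname{Var}_{\Xi}$ for the variance over the seeds in $\Xi$ with all else fixed, and define

$$W_{r,j}:=\mathbb E_r\operatorname{Var}_{\Xi_j}(q_{u_{r-j}})\le\tfrac14 .$$

These quantities are functions of $h$.

**Lemma 13.** *For $h_1<h_2$ we have $\ z_v(h_2)-z_v(h_1)\le2\int_{h_1}^{h_2}\sum_{r=0}^HW_{r,0}\,dh$.*

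*Proof.* For fixed blocks and noise, the best plan is a nondecreasing step function of $h$. It is right-continuous, since its right limit at any point is a maximizer there that dominates the greatest maximizer.

At a step, call a node $u$ **leading** if $X_u$ changes and no proper ancestor's vector changes. Every leaf whose labeling changes lies below exactly one leading node. Let $Y_u\ge0$ be the total increase of $q_u$ over the steps in $(h_1,h_2]$ at which $u$ is leading. The increase of $q_{u_0}$ is then $\sum_uK^{-|u|}Y_u$. By symmetry and (6),

$$z_v(h_2)-z_v(h_1)=\sum_r\mathbb EY_{u_r}\le2\sum_r\mathbb E_rY_{u_r}.$$

Fix $u=u_r$ and all randomness except $t:=\xi_{u,r}$. This seed enters only $\gamma_u$, with coefficient one. The maximal score is a maximum of finitely many affine functions of $(t,h)$. It divides the plane into polygonal cells, inside each of which the best plan is constant. For all but finitely many $t$, each step in $h$ crosses the interior of an edge $e$, from a cell with plan $X^-$ to a cell with plan $X^+\ge X^-$.

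Suppose $u$ is leading at $e$. Let $k_e=|X^+_u|-|X^-_u|\ge1$, and let $\Delta_e$ be the increase of $q_u$. Exchange the parts of $X^-$ and $X^+$ below $u$. The two plans agree on the proper ancestors of $u$, so the exchange preserves the sum of their scores. Both hybrid plans are therefore maximizers along $e$.

Compare $X^-$ with the hybrid that equals $X^+$ below $u$. Their scores agree along $e$, so $k_et+\Delta_eh$ is constant there. In particular, $|dt|\le\Delta_e|dh|$ along $e$.

Now sum over the edges at which $u$ is leading, restricted to $h_1<h\le h_2$:

$$\int Y_u\,\rho(t)\,dt=\sum_e\Delta_e\int_e\rho(t)\,|dt|\le\sum_e\Delta_e^2\int_e\rho(t)\,|dh|\le\int_{h_1}^{h_2}\operatorname{Var}_t(q_u)\,dh .$$

The last step is Lemma 12(1): for almost every $h$, each edge met by the line at height $h$ is a jump of size $\Delta_e$ of the map $t\mapsto q_u$. Averaging over the remaining randomness completes the proof. ∎

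**Lemma 14.** *For every $h$ we have $\sum_{r=0}^HW_{r,0}\le4$.*

*Proof.* For fixed blocks and noise, the values $q$ along a uniformly random path form a martingale in $[0,1]$. Put $\sigma_s=\mathbb E(q_{u_s}-q_{u_{s-1}})^2$. Symmetry and the orthogonality of martingale increments give

$$\sum_{s=1}^H\sigma_s\le\tfrac14,\qquad\mathbb E(q_{u_{s'}}-q_{u_s})^2=\sum_{s<k\le s'}\sigma_k\quad(s<s'). \tag{7}$$

Fix $r$ and $1\le j\le J_r$. Put $i=\lfloor j/2\rfloor$, $F=q_{u_{r-j}}$ and

$$b_{r,j}:=\delta+\sum_{r-j<s\le r}\sigma_s .$$

Writing $q_{u_{r-i}}=(q_{u_{r-i}}-F)+F$ and using (6) and (7), we obtain

$$W_{r,i}\le2b_{r,j}+2\,\mathbb E_r\operatorname{Var}_{\Xi_i}(F). \tag{8}$$

The last term is the effect of deep seeds on an ancestor. To bound it, let $c$ be the mean of $F$ over $\Xi_j$ with all else fixed, and let $G=(F-c)|F-c|$. Then $\mathbb E_r|G|=W_{r,j}$, and $G$ is nondecreasing in each seed of $\Xi_j$. For $\xi_{b,r}\in\Xi_j$ define the influence

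$$I_b:=\mathbb E_r\big[G\tanh(\xi_{b,r}/2)\big]\ge0 .$$

Since $-\rho'(t)/\rho(t)=\tanh(t/2)$, this is the derivative of $\mathbb E_rG$ when $\xi_{b,r}$ is shifted and $c$ is held fixed.

The function $G$ depends on $\Xi_j$ only through the $\gamma_u$ with $u$ of depth $r$ below $u_{r-j}$. Its expectation is a differentiable function of a shift of this vector, because each $\gamma_u$ contains its own independent logistic summand. By symmetry, all these $u$ have the same influence $I$. Shifting a seed at depth $r-k$ shifts $K^k$ of the $\gamma_u$, each at rate $8^{-k}$. Therefore

$$I_b=(K/8)^kI\qquad\text{when }|b|=r-k .$$

Taking $b=u_{r-j}$ and using $|\tanh|\le1$, we get

$$I\le(8/K)^j\,W_{r,j}.$$

The Efron–Stein inequality states that the variance of a function of independent variables is at most the sum of its expected one-variable variances. Together with Lemma 12(2), it gives

$$\mathbb E_r\operatorname{Var}_{\Xi_i}(F)\le2\sum_{k=0}^iK^{i-k}(K/8)^kI\le4K^iI\le4\cdot8^jK^{-j/2}W_{r,j}=4\cdot32^{-j}W_{r,j}.$$

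As $j\ge1$, inequality (8) becomes $W_{r,i}\le2b_{r,j}+4^{-j}W_{r,j}$. Since $4^{-i}\le\min(1,2^{1-j})$, it follows that

$$4^{-i}W_{r,i}\le4\cdot2^{-j}b_{r,j}+4^{-j}W_{r,j}.$$

Telescope this along $j=J_r,\lfloor J_r/2\rfloor,\dots,1$:

$$W_{r,0}\le4\sum_{j=1}^{J_r}2^{-j}b_{r,j}+\tfrac14\,4^{-J_r}.$$

This also holds for $r=0$. By (7), for each $j$ we have $\sum_rb_{r,j}\le(H+1)\delta+j/4=(j+1)/4$. Hence

$$\sum_rW_{r,0}\le\sum_{j\ge1}(j+1)2^{-j}+\tfrac14\Big(\tfrac43+(H+1)4^{-J}\Big)\le3+1 .\qquad∎$$

### B.2 Conclusion

*Proof of Theorem 7.* Lemmas 13 and 14 show that the nondecreasing function $\theta_v\mapsto z_v(\theta)$ is $8$-Lipschitz. The potential is convex, and $z(\theta)$ is a subgradient at $\theta$. So for every real $h$,

$$\Phi(\theta+he_v)=\Phi(\theta)+\int_0^hz_v(\theta+se_v)\,ds\le\Phi(\theta)+hz_v(\theta)+4h^2 .$$

Any $g$ is a convex combination of the vectors $\pm\|g\|_1e_v$. Convexity of $\Phi$ now gives the stated inequality. ∎

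## C Proofs for Section 5

Given the past, $\hat z^t$ is an average of independent $[0,1]^V$-valued samples with mean $z(\theta^t)$. By Hoeffding's inequality, $\|\hat z^t-z(\theta^t)\|_\infty>\eta$ has conditional probability at most $\varepsilon/(2t^2)$. With probability at least $1-\varepsilon$ this never happens, and we assume so from now on.

Let $\theta^1=0$ and $\theta^{t+1}=\theta^t-\eta g^t$ for arbitrary vectors $g^t$. Theorem 7 gives

$$\eta\,g^t\cdot z(\theta^t)\le\Phi(\theta^t)-\Phi(\theta^{t+1})+4\eta^2\|g^t\|_1^2 .$$

Theorem 6 gives $\Phi(0)-\Phi(\theta^{\ell+1})\le C(\mu)+\eta\sum_{t\le\ell}g^t\cdot\mu$. Hence, for all $\ell$ and $\mu$,

$$\sum_{t\le\ell}g^t\cdot(\hat z^t-\mu)\le\eta\sum_{t\le\ell}\big(4\|g^t\|_1^2+\|g^t\|_1\big)+C(\mu)/\eta . \tag{9}$$

*Proof of Theorem 8.* The time bound follows from Lemmas 3 and 5.

Let $U$ be the set of trials $t\le\ell$ with $g^t\ne0$. For $t\in U$, let $a_t=\|g^t\|_1\le1$. Let $w_t$ be the weight that $(1-\hat z^t_{v^t},\hat z^t_{v^t})$ puts on the worse action, and let $\chi_t$ indicate that $\mu_{v^t}$ is that action. Then $g^t\cdot(\hat z^t-\mu)=a_t(w_t-\chi_t)$, so (9) gives

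$$\sum_{t\in U}a_t(w_t-5\eta)\le\sum_{t\in U}a_t\chi_t+C(\mu)/\eta .$$

Step 2 is symmetric in the two actions. On a trial in $U$ it gives the worse action positive weight, so this weight is at most $(w_t-5\eta)/(1-10\eta)$. On every other trial the learner incurs the smaller of the two losses. With $L_0=\sum_{t\le\ell}\min_ay^t(a)\ge0$, we conclude that

$$L\le L_0+\frac{L(\mu)-L_0+C(\mu)/\eta}{1-10\eta}\le\frac{L(\mu)+C(\mu)/\eta}{1-10\eta}.\qquad∎$$

*Proof of Corollary 9.* For a consistent $\mu$, Theorem 8 bounds the loss by $40\,C(\mu)$. Each mistake has loss at least $1/2$, which proves part 1.

For part 2, present the items to the given learner in a fixed order. A labeling is determined by the set of positions at which that learner errs. So at most $(n+1)^{k+1+D}$ labelings have $f(\mu)<k+1$. The partition function of the energy $2\ln(n+1)f$ is therefore at most

$$\sum_{k\ge0}(n+1)^{k+1+D-2k}\le2(n+1)^{D+1}.$$

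Thus $\iota(\mu)\le(2f(\mu)+D+2)\ln(n+1)$ for this prior, and part 1 applies. ∎

*Proof of Theorem 10.* Compute $\hat z^t$ as in Figure 1. Let $P^t$ be the law of the indicator of $\{v:\hat z^t_v>\tau\}$, with $\tau$ uniform on $[0,1]$. The expected loss is then the Lovász extension of $c^t$ at $\hat z^t$.

This extension is convex and agrees with $c^t$ on labelings. Add the items in decreasing order of $\hat z^t$, and let $g^t$ be the vector of increments of $c^t$. Then $g^t$ is a subgradient at $\hat z^t$. It satisfies $g^t\cdot\nu\le c^t(\nu)-c^t(\mathbf 0)$ for every labeling $\nu$, with equality at $\nu=\mathbf 1$ [21].

Let $\nu$ indicate the positive coordinates of $g^t$. Then

$$\|g^t\|_1=2\,g^t\cdot\nu-g^t\cdot\mathbf 1\le2c^t(\nu)-c^t(\mathbf 0)-c^t(\mathbf 1)\le2 .$$

Update $\theta^t$ with this $g^t$. The regret on trial $t$ is at most $g^t\cdot(\hat z^t-\mu)$, and (9) gives the result. ∎
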